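\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,cite}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\Diag}{Diag}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{An explicit perturbation makes stochastic nonsmooth mirror descent converge to a stationary point on every compact semialgebraic convex set}
\author{Claude}
\date{Autonomous unpublished manuscript}
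\maketitle

\begin{abstract}
We consider mirror descent for a nonsmooth nonconvex semialgebraic objective over a compact semialgebraic convex set, such as a bounded spectrahedron. The method may accumulate at spurious stationary points on the boundary. We prove that adding $\varepsilon\sum_i e^{x_i}$ to the objective removes this defect for every $\varepsilon\neq0$. From every starting point, the mirror flow converges to a single true stationary point of the perturbed problem, and so, almost surely, does stochastic mirror descent with stepsizes $o(1/\log k)$. The kernel can be any bounded strongly convex function or any self-concordant barrier. It need not be separable or definable, and no complementarity or genericity condition is imposed. The proof combines the Ax--Schanuel theorem with an analysis of the dual trajectory on all time scales. We also show that no choice of kernel can replace the perturbation: for one quadratic objective on $6\times6$ density matrices, each of these kernels has an open set of initializations from which no limit point is stationary.
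\end{abstract}

\section{Introduction}

This paper concerns the long-run behavior of the mirror flow, and of the algorithms that discretize it, for the problem
\begin{equation}\label{prob}
\begin{aligned}
\min_{x\in\R^n}\;&f(x)\\
\text{s.t.}\;&x\in\cX,
\end{aligned}
\end{equation}
where $f\colon\R^n\to\R$ is locally Lipschitz and $\cX$ is nonempty, compact, convex and semialgebraic. Examples of $\cX$ are polytopes, nuclear norm balls, the spectraplex $\Delta_m=\{X\in\mathbb S^m:X\succeq0,\ \tr X=1\}$, and bounded feasible sets of semidefinite programs. A point $x\in\cX$ is \emph{stationary} if $0\in\partial f(x)+N_\cX(x)$.

Mirror descent \cite{NY} and the Hessian barrier method \cite{BMSS} both follow the gradient flow in the Hessian metric of a kernel $\phi$ \cite{ABB}. This metric blows up at the boundary, which creates fixed points that are not stationary \cite{CLS}. Ding and Toh \cite{DT} identified these \emph{spurious stationary points} with rest points of the flow, and singled out convergence to true stationary points as an open question. For separable kernels on the orthant, they obtained such convergence when the rest points are isolated. To enforce isolation, they proposed to shift the equality constraints randomly and to add a random term $\inner{\nabla\phi(x),v}$ to the objective.

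Subsequent progress has relied on separability or on staying away from the boundary. Chen and So \cite{CS} and Chen, Fan and So \cite{CFS} prove convergence of deterministic Bregman methods for subanalytic objectives, with the Shannon entropy and with a class of separable kernels, respectively. The latter work also treats the flow. Qiu, Mei and Zhang \cite{QMZ} prove last-iterate convergence under random reshuffling, assuming bounded dual iterates; for a Legendre kernel this excludes boundary limits. On the negative side, Bolte and Pauwels \cite{BP} construct a kernel on a square for which the iterates fail to converge on a linear objective. Anagnostides et al.\ \cite{APPS} give a $C^\infty$, non-analytic counterexample for follow-the-regularized-leader.

A curved boundary brings two further difficulties. The coordinatewise change of variables behind \cite{CFS} is unavailable. Moreover, a Lipschitz perturbation of $f$ cannot in general isolate the rest points: on the unit ball with $\phi(x)=-\sqrt{1-\norm x^2}$, every boundary point is a rest point for every $f$ \cite[Example 3.1]{DT}. The weak Sard condition of stochastic approximation \cite{BHS,DDKL} then fails as well. The term $\inner{\nabla\phi(x),v}$ avoids this obstruction at the price of being unbounded near the boundary. We show that a small smooth perturbation is nevertheless enough.

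Our contributions are as follows.
\begin{enumerate}
\item We prove a convergence theorem under a condition that involves $f$ alone. Suppose that $f$ is definable and has finitely many critical points on each semialgebraic manifold. Then every trajectory of the mirror flow, also in the presence of vanishing errors, converges to a stationary point (Theorem \ref{thm:main}). This holds for every $\cX$, every bounded strongly convex kernel and every self-concordant barrier.
\item We prove that this condition is satisfied by
\begin{equation}\label{eq:feps}
f_\varepsilon(x)=f_0(x)+\varepsilon\sum_{i=1}^ne^{x_i}
\end{equation}
for \emph{every} locally Lipschitz semialgebraic $f_0$ and \emph{every} $\varepsilon\ne0$ (Theorem \ref{thm:ax}). Hence the whole sequence of stochastic mirror descent for $f_\varepsilon$ converges almost surely. Its limit is stationary for $f_\varepsilon$ and $O(\varepsilon)$-stationary for $f_0$ (Theorem \ref{thm:alg}).
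\item We show that the conclusion fails at $\varepsilon=0$ for all of these kernels at once, on a single quadratic objective over $\Delta_6$ (Theorem \ref{thm:neg}).
\end{enumerate}

The convergence proof rescales the dual trajectory by the time it needs to make a visible move. The kernel disappears in the limit, and only the support function of $\cX$ remains. A related rescaling is used in \cite{BPV} for flows started near the boundary. Here motion may occur on arbitrarily many nested time scales, and the key fact is that a semialgebraic support function has only boundedly many different limits across them.

Section 2 collects preliminaries. Section 3 studies the perturbation \eqref{eq:feps}, and Section 4 proves convergence of trajectories. Section 5 treats iterative algorithms and the counterexample. Section 6 concludes.

\section{Preliminaries}

\subsection{Notations}
We write $\norm\cdot$ for the Euclidean or Frobenius norm, $\partial f$ for the Clarke subdifferential, and $N_\cX$ for the normal cone of $\cX$. Manifolds are embedded, with tangent spaces $T_xM$ and normal spaces $N_xM$. We put
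\[
\crit(f,M)=\{x\in M:\partial f(x)\cap N_xM\ne\emptyset\},\qquad
\sigma(y)=\max_{x\in\cX}\inner{y,x},\qquad \gap(y,x)=\sigma(y)-\inner{y,x}.
\]
The support function $\sigma$ is convex, Lipschitz and semialgebraic. A \emph{translate} of a function $\psi$ is a function $\psi(w_0+\cdot)+\text{const}$.

\subsection{Nonsmooth analysis and tame geometry}
``Definable'' means definable in an o-minimal expansion of the real field. We use $C^p$ cell decomposition freely \cite{vdDM96}. The structure $\R_{\rm an,exp}$ contains the exponential function and has analytic cell decomposition \cite{vdDM94}.

Let $f$ be locally Lipschitz and definable. Then $\partial f$ is definable, locally bounded and convex-valued, and its graph is closed. By \cite{BDLS}, there is a finite partition of $\R^n$ into definable $C^2$ manifolds $M$, called the \emph{strata of $f$}, such that $f|_M$ is $C^2$ and
\begin{equation}\label{eq:proj}
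d(f|_M)_x(v)=\inner{g,v}\qquad\text{for all }x\in M,\ v\in T_xM,\ g\in\partial f(x).
\end{equation}
Also, $f$ is path-differentiable \cite[Theorem 5.8]{DDKL}: along an absolutely continuous curve $u$, for almost every $t$ we have $(f\circ u)'(t)=\inner{g,u'(t)}$ for all $g\in\partial f(u(t))$.

\begin{theorem}[Ax \cite{Ax}]\label{thm:Ax71}
Let $u_1,\dots,u_\rho$, $\rho\ge1$, be real analytic functions on an interval around $0$. If the functions $u_i-u_i(0)$ are linearly independent over $\mathbb Q$, then $\R(u_1,\dots,u_\rho,e^{u_1},\dots,e^{u_\rho})$ has transcendence degree at least $\rho+1$ over $\R$.
\end{theorem}

\subsection{Kernels and the mirror flow}
A \emph{kernel} is a lower semicontinuous convex function $\phi$ with ${\rm ri}\,\cX\subset{\rm dom}\,\phi\subset\cX$. Thus affine constraints are included in $\phi$. Its mirror map is $Q(y)={\rm argmax}_x\{\inner{y,x}-\phi(x)\}$.

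\begin{definition}
A kernel is \emph{admissible} if it is $\mu$-strongly convex for some $\mu>0$, and there is $\nu<\infty$ with
\begin{equation}\label{eq:gap}
\gap(y,Q(y))\le\nu\qquad\text{for all }y\in\R^n.
\end{equation}
\end{definition}

Strong convexity is used only through the inequality
\begin{equation}\label{eq:mono}
\inner{y-y',Q(y)-Q(y')}\ge\mu\norm{Q(y)-Q(y')}^2,
\end{equation}
which in particular makes $Q$ Lipschitz.

\begin{example}
If $\phi$ is bounded on $\cX$, then \eqref{eq:gap} holds with $\nu=\sup_\cX\phi-\inf_\cX\phi$. This covers the Shannon, von Neumann and Euclidean kernels. A $\nu$-self-concordant barrier for $\cX$, such as $-\log\det$ on a spectrahedron, is also admissible. Indeed, it satisfies $\inner{\nabla\phi(x),u-x}\le\nu$ for $u\in\cX$, and it is strongly convex because its Dikin ellipsoids lie in the bounded set $\cX$ \cite[Chapter 5]{Nes}.
\end{example}

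The \emph{mirror flow} is
\begin{equation}\label{eq:flow}
\dot y(t)\in-\partial f(x(t)),\qquad x(t)=Q(y(t)).
\end{equation}
For a Legendre kernel restricted to an affine space, this is the interior flow of \cite{ABB,DT}. To cover discretization and noise, we use a version of the perturbed solutions of \cite{BHS}.

\begin{definition}\label{def:pert}
A \emph{perturbed trajectory} is a continuous curve $y\colon[0,\infty)\to\R^n$, together with $x=Q\circ y$, for which there is a bounded measurable function $g$ such that
\begin{equation}\label{eq:pert}
\lim_{t\to\infty}\dist\big((x(t),g(t)),\gph\partial f\big)=0,\qquad
\lim_{a\to\infty}\sup_{b\ge a}\frac{\|y(b)-y(a)+\int_a^bg\|}{1+b-a}=0.
\end{equation}
\end{definition}

\section{The exponential perturbation}

Instead of asking that the rest points of the flow be isolated, we impose a condition that mentions neither $\phi$ nor $\cX$.

\begin{definition}
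A function $f\colon\R^n\to\R$ is \emph{isolating} if it is locally Lipschitz and definable, and $\crit(f,M)$ is finite for every semialgebraic $C^1$ manifold $M\subset\R^n$.
\end{definition}

For one fixed $M$, a generic linear perturbation gives finiteness; see \cite{DIL}. The manifolds needed in Section 4 depend on the trajectory, and hence on the perturbation, so we must handle all of them simultaneously.

\begin{theorem}\label{thm:ax}
Let $f_0$ be locally Lipschitz and semialgebraic, and let $\varepsilon\neq0$. Then $f_\varepsilon$ is isolating.
\end{theorem}

\begin{proof}
Fix $M$ and write $e^x=(e^{x_1},\dots,e^{x_n})$. Then $\crit(f_\varepsilon,M)=\{x:(x,e^x)\in\Gamma\}$, where
\[
\Gamma=\{(x,u)\in M\times\R^n:(\partial f_0(x)+\varepsilon u)\cap N_xM\neq\emptyset\}
\]
is semialgebraic. Suppose that $\crit(f_\varepsilon,M)$ is infinite. Being definable in $\R_{\rm an,exp}$, it contains a nonconstant analytic arc $x(t)$. Put $a=x(0)$, and let $V$ be the smallest subspace defined over $\mathbb Q$ that contains all $x(t)-a$. Its dimension $\rho\ge1$ is the dimension of the $\mathbb Q$-span of the functions $x_i-a_i$.

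The curve $(x(t),e^{x(t)})$ lies in the $2\rho$-dimensional manifold $Y=(a+V)\times e^{a+V}$. This manifold is semialgebraic, because $e^{a+V}$ is cut out of the positive orthant by the equations $\prod_iu_i^{m_i}=e^{\inner{m,a}}$, where $m$ runs over an integer basis of $V^\perp$. Its tangent space at $(x,u)$ is $V\times UV$, where $U=\Diag(u)\succ0$. On this space the form $\omega=\sum_idu_i\wedge dx_i$ is
\[
\omega\big((v,Uw),(v',Uw')\big)=\inner{Uw,v'}-\inner{Uw',v},
\]
which is nondegenerate.

Partition $\Gamma\cap Y$ into finitely many semialgebraic $C^2$ cells, each lying over one stratum of $f_0$. If $(\dot x,\dot u)$ is tangent to a cell, then $\dot x$ is tangent both to $M$ and to that stratum. By \eqref{eq:proj}, $\varepsilon\sum_iu_i\,dx_i=-df_0$ on the cell. Hence $\omega$ vanishes on the cell, and by nondegeneracy the cell has dimension at most $\rho$. So $(x(t),e^{x(t)})$ lies in a semialgebraic set of dimension at most $\rho$, and any $\rho+1$ of its coordinates are algebraically dependent. This contradicts Theorem \ref{thm:Ax71}.
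\end{proof}

\section{Avoidance of spurious stationary points}

This section proves the following result.

\begin{theorem}\label{thm:main}
Let $f$ be isolating and $\phi$ admissible. For every perturbed trajectory, and in particular for every solution of \eqref{eq:flow}, $x(t)$ converges to a stationary point of \eqref{prob}.
\end{theorem}

We fix such $f$, $\phi$ and a perturbed trajectory throughout the section. Note that $f(x(t))$ is not assumed to be monotone or convergent.

\subsection{Passages of the trajectory}

\begin{definition}
A \emph{passage} $I$ is a sequence of intervals $[a_j,b_j]$ with $a_j\to\infty$, such that $x(a_j)\to x^-$, $x(b_j)\to x^+$, and $x([a_j,b_j])$ converges in the Hausdorff metric to a set $K(I)$, called its \emph{trace}. Its \emph{durations} are $T_j=b_j-a_j$. A \emph{subpassage} is a passage made of subintervals of $[a_j,b_j]$, along a subsequence. It is \emph{faster} if its durations are $o(T_j)$. The passage $I$ is \emph{ascending} if $K(I)$ is not a point and
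\[
f(x^-)=\min_{K(I)}f,\qquad f(x^+)=\max_{K(I)}f.
\]
\end{definition}

Traces are compact and connected, and $f$ may be constant on the trace of an ascending passage. Any sequence of intervals with $a_j\to\infty$ has a subsequence that is a passage. We pass to subsequences without further comment; this preserves all limits already taken.

A \emph{crossing} of $[c_1,c_2]$, where $c_1<c_2$, is a passage on whose intervals $f\circ x$ starts at $c_1$, ends at $c_2$ and stays in $[c_1,c_2]$. Crossings are ascending. An interval on which $f\circ x$ goes from below $c_1$ to above $c_2$ contains such a subinterval: take the first visit to $c_2$ and the last visit to $c_1$ before it.

\begin{lemma}\label{le:refine}
\begin{enumerate}
\item[(i)] If $K(I)$ is not a point and $f(x^+)\ge f(x^-)$, then $I$ has an ascending subpassage. If $f$ is not constant on $K(I)$, this can be taken to be a crossing.
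\item[(ii)] For any finite set $Z$, an ascending passage has an ascending subpassage whose trace misses $Z$.
\item[(iii)] For any $\rho>0$, an ascending passage has an ascending subpassage whose trace has diameter at most $\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $f$ is constant on $K(I)$, then $I$ is ascending. Otherwise some $u\in K(I)$ has $f(u)>f(x^-)$ or $f(u)<f(x^+)$, and either case yields a crossing.

(ii) If $f(x^-)<f(x^+)$, take a crossing of an interval $[c_1,c_2]\subset(f(x^-),f(x^+))$ that misses $f(Z)$. Otherwise $f$ is constant on the infinite set $K(I)$. Choose $u\in K(I)\setminus Z$ and a closed ball around $u$ that misses $Z$ and does not contain $K(I)$. Starting from times at which $x$ tends to $u$, follow $x$ forward or backward until it first reaches the boundary of this ball.

(iii) Suppose that $K(I)$ has diameter greater than $\rho$. For large $j$, cut $[a_j,b_j]$ into consecutive intervals whose images have diameter in $[\rho/2,\rho]$. The increments of $f\circ x$ over them have sum at least $-o(1)$, so the largest increment is at least $-o(1)$. Apply (i) to the corresponding intervals.
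\end{proof}

By (i), if $x(t)$ has two distinct limit points, then there is an ascending passage. We will show that there is none. The usual Lyapunov argument handles bounded durations.

\begin{lemma}\label{le:long}
The durations of an ascending passage tend to infinity.
\end{lemma}

\begin{proof}
Suppose that $T_j\to T<\infty$ along a subsequence. By \eqref{eq:mono}, \eqref{eq:pert} and the Arzel\`a--Ascoli theorem, we may assume that $y(a_j+\cdot)-y(a_j)$ and $x(a_j+\cdot)$ converge locally uniformly to Lipschitz curves $w$ and $u$. Since $\partial f$ is convex-valued with closed graph, $w'\in-\partial f(u)$ almost everywhere. Inequality \eqref{eq:mono} passes to the limit and gives $\inner{w',u'}\ge\mu\norm{u'}^2$. By path-differentiability,
\[
0\le f(x^+)-f(x^-)\le-\mu\int_0^T\norm{u'}^2.
\]
So $K(I)=u([0,T])$ is a point, a contradiction.
\end{proof}

\subsection{Blow-ups of the support function}

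Given $y_j\in\R^n$ and $T_j>0$, the functions
\begin{equation}\label{eq:psi}
w\mapsto\frac{\sigma(y_j+T_jw)-\sigma(y_j)}{T_j}
\end{equation}
are convex, uniformly Lipschitz and zero at the origin. So a subsequence converges locally uniformly.

\begin{lemma}\label{le:scales}
Every limit of \eqref{eq:psi} is semialgebraic. Moreover, there is $N=N(\cX)$ with the following property. Let $\psi^1,\dots,\psi^N$ be limits with the same points $y_j$ and with scales satisfying $T_j^{m+1}=o(T_j^m)$. Then there are $l<m$ such that $\psi^l=\psi^m$ and this function is positively homogeneous.
\end{lemma}

\begin{proof}
Call a continuous $\psi\colon\R^n\to\R$ a \emph{root} of a polynomial $P(w,u)$ if $P(w,\psi(w))\equiv0$. A nonzero polynomial of degree at most $D$ has at most $N_0(n,D)$ roots, and they are semialgebraic. To see this, take a cylindrical decomposition adapted to $P$, with the number of cells bounded in terms of $n$ and $D$. Over each open cell of $\R^n$, a root must follow one of finitely many disjoint continuous semialgebraic graphs, and the open cells have dense union.

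If $P\neq0$ is homogeneous, its roots are positively homogeneous. Indeed, $P(w,\cdot)\not\equiv0$ for a dense set of $w$. For such $w$, the continuous function $t\mapsto\psi(tw)/t$, $t>0$, takes values among the zeros of $P(w,\cdot)$, so it is constant.

Since $\sigma$ is semialgebraic, it is a root of some $P\ne0$, of degree $D$ say. Write
\[
P\big(y_j+Tw,\sigma(y_j)+Tu\big)=\sum_{i=0}^Dc_{ij}T^iP_{ij}(w,u),
\]
where $P_{ij}$ is homogeneous of degree $i$ with unit coefficient norm, and the $c_{ij}\ge0$ are not all zero. We may assume that $P_{ij}\to P_i\ne0$. Set $T=T_j^m$, divide by $\max_ic_{ij}T^i$, and pass to the limit along a subsequence. This shows that $\psi^m$ is a root of a nonzero polynomial $\sum_i\theta_i^mP_i$, which proves the first assertion.

If $\theta_i^m\theta_{i'}^m>0$ with $i<i'$, then $(T_j^m)^{i'-i}c_{i'j}/c_{ij}$ has a finite positive limit. For a given pair $(i,i')$ this happens for at most one $m$. Thus all but $\binom{D+1}2$ of the $\psi^m$ are roots of one of $P_0,\dots,P_D$. Take $N=\binom{D+1}2+(D+1)N_0+1$.
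\end{proof}

Now let $I$ be a passage with $T_j\to\infty$. After passing to a subsequence, the following three limits exist, and we call them the \emph{blow-up} of $I$:
\begin{itemize}
\item the limit $\psi$ of \eqref{eq:psi} with $y_j=y(a_j)$;
\item the uniform limit $w(s)$ of $(y(a_j+sT_j)-y(a_j))/T_j$ on $[0,1]$, which is Lipschitz by \eqref{eq:pert};
\item the Hausdorff limit of the graphs $\{(s,x(a_j+sT_j)):s\in[0,1]\}$, whose fiber over $s$ we denote by $K_s$.
\end{itemize}
The fibers are nonempty and their union is $K(I)$. The trace of a faster subpassage whose rescaled times tend to $s$ lies in $K_s$. Conversely, any two points of $K_s$ lie in the trace of such a subpassage.

By \eqref{eq:gap}, $\sigma(y')\ge\sigma(y(t))+\inner{x(t),y'-y(t)}-\nu$ for all $y'$. Dividing by $T_j$ and passing to the limit gives
\begin{equation}\label{eq:B1}
K_s\subset\partial\psi(w(s)).
\end{equation}
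Similarly, \eqref{eq:pert} gives
\begin{equation}\label{eq:B2}
\frac{w(s')-w(s)}{s'-s}\in-{\rm conv}\bigcup_{\tau\in[s,s']}\partial f(K_\tau)\qquad(s<s').
\end{equation}
In particular, if $K_s=\{u\}$, then all limits of difference quotients of $w$ at $s$ belong to $-\partial f(u)$.

\subsection{Descent along a blow-up}

The primal motion in a blow-up need not be continuous, so the chain rule is not available. The next lemma replaces it.

\begin{lemma}\label{le:descent}
For each convex semialgebraic $\psi\colon\R^n\to\R$, there is a finite set $Z(\psi)$ with the following property. Let $w\colon[0,1]\to\R^n$ be Lipschitz, let $E\subset[0,1]$ be uncountable, and let $u(s)\in\partial\psi(w(s))$ for $s\in E$. Suppose that $f\circ u$ is nondecreasing on $E$, and that all limits of difference quotients of $w$ at each $s\in E$ lie in $-\partial f(u(s))$. Then $u(s)\in Z(\psi)$ for some $s\in E$.
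\end{lemma}

This property is unchanged when $\psi$ is translated, so we use the same set $Z(\psi)$ for all translates of $\psi$.

\begin{proof}
Partition $\R^n$ into finitely many semialgebraic $C^2$ manifolds $S$ on which $\psi$ is $C^2$. Put $\Gamma_S=\{(w,u):w\in S,\ u\in\partial\psi(w)\}$. For $(w,u)\in\Gamma_S$, the function $(\psi-\inner{u,\cdot})|_S$ is minimized at $w$. Its differential at $w$ is therefore zero, and its Hessian $H$ is a positive semidefinite form on $T_wS$. Differentiating the first-order condition along a $C^1$ curve in $\Gamma_S$ with velocity $(\dot w,\dot u)$ gives
\begin{equation}\label{eq:hess}
\inner{\dot u,v}=H(\dot w,v)\qquad\text{for all }v\in T_wS.
\end{equation}
Decompose $\Gamma_S$ into semialgebraic $C^1$ cells, ordering the $u$-coordinates first. Each cell is mapped submersively by $(w,u)\mapsto u$ onto a semialgebraic $C^1$ manifold $M$. Let $Z(\psi)$ be the union of the sets $\crit(f,M)$ over all $S$ and all these cells. It is finite because $f$ is isolating.

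Next, consider the definable set
\[
\Sigma_S=\{(w,u)\in\Gamma_S:\partial f(u)\cap T_wS\ne\emptyset\}.
\]
By the first-order condition, $\partial\psi(w)$ lies in an affine space $L$ with normal space $T_wS$. So the fiber of $\Sigma_S$ over $w$ lies in the finite set $\crit(f,L)$. By cell decomposition, $\Sigma_S$ is a finite union of graphs of $C^1$ maps $\chi\colon S'\to\R^n$, where $S'\subset S$ is a $C^1$ manifold and $\chi(S')$ lies in one stratum of $f$.

An uncountable subset of $\R$ has an uncountable subset without isolated points. We may thus shrink $E$ so that it has no isolated points and $w(E)$ lies in one $S$. A limit of difference quotients along $E$ at $s\in E$ belongs to both $T_{w(s)}S$ and $-\partial f(u(s))$. Hence $(w(s),u(s))\in\Sigma_S$. Shrinking $E$ again in the same way, we may assume that $u=\chi\circ w$ on $E$ for one of the maps $\chi$.

Fix $s\in E$, and let $v\in T_{w(s)}S'$ be a limit of difference quotients along $E$. Monotonicity of $f\circ u$, \eqref{eq:proj} and \eqref{eq:hess} give
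\[
0\le d(f\circ\chi)(v)=-\inner{v,d\chi(v)}=-H(v,v).
\]
As $H$ is positive semidefinite, $H(\cdot,v)=0$. Let $M$ be the projection of the cell of $\Gamma_S$ that contains $(w(s),u(s))$. By \eqref{eq:hess}, $v$ is orthogonal to $T_{u(s)}M$. Since $-v\in\partial f(u(s))$, we conclude that $u(s)\in\crit(f,M)$.
\end{proof}

\begin{lemma}\label{le:key}
Let $I$ be a passage with $T_j\to\infty$, $f(x^+)\ge f(x^-)$, and blow-up $(\psi,w,K_s)$. If $I$ has no faster ascending subpassage, then $K(I)$ is a single point of $Z(\psi)$.
\end{lemma}

\begin{proof}
Observe first that if $f$ is constant on $K_s$, then $K_s$ is a point. Otherwise a faster subpassage joining two points of $K_s$ would be ascending.

Suppose that $f$ is not constant on $K(I)$. By Lemma \ref{le:refine}(i), $I$ contains a crossing of some $[c_1,c_2]$. Let $s_j(c)\in[0,1]$ be the first rescaled time in this crossing at which $f\circ x=c$. By Helly's selection theorem, we may assume that $s_j$ converges pointwise on $[c_1,c_2]$ to a nondecreasing function $s(\cdot)$. This function is strictly increasing, since $s(c)=s(c')$ with $c<c'$ would produce a faster crossing.

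Let $c\in(c_1,c_2)$ be a continuity point of $s(\cdot)$. Take $u\in K_{s(c)}$, say $u=\lim x(a_j+\tau_jT_j)$ with $\tau_j\to s(c)$. If $c_j'\downarrow c$ slowly enough, then
\[
s_j(c_1)<\tau_j<s_j(c_j')\quad\text{for large }j,\qquad s_j(c_j')\to s(c).
\]
The inequalities imply $f(u)\le c$. If $f(u)<c$, the rescaled intervals $[\tau_j,s_j(c_j')]$ would contain a faster crossing. Hence $f=c$ on $K_{s(c)}$, and $K_{s(c)}$ is a point. Let $E$ be the set of these times $s(c)$, omitting the finitely many with $c\in f(Z(\psi))$. In view of \eqref{eq:B1} and \eqref{eq:B2}, the uncountable set $E$ contradicts Lemma \ref{le:descent}.

So $f$ is constant on $K(I)$, and every fiber is a point $u(s)$. The map $u$ is continuous, since its graph is compact. By Lemma \ref{le:descent}, the relatively open set $\{s:u(s)\notin Z(\psi)\}$ is countable, and hence empty. Thus $K(I)$ is a connected subset of the finite set $Z(\psi)$.
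\end{proof}

\subsection{Convergence of the trajectory}

By Lemma \ref{le:key}, every ascending passage contains a faster one. We now use Lemma \ref{le:scales} to show that this cannot go on.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that an ascending passage exists.

\emph{Step 1: localization.} Choose an ascending passage for which the affine hull $A$ of the trace has the smallest possible dimension. The trace of each of its ascending subpassages then has affine hull $A$. By Lemma \ref{le:refine}(ii), we may assume that the trace misses $\crit(f,A)$. At each point $u$ of the trace, the compact convex set $\partial f(u)$ is then disjoint from the normal space of $A$. By separation, there is a vector $e$ parallel to $A$ with $\inner{e,g}\ge1$ for all subgradients $g$ at points near $u$. Using a Lebesgue number of the resulting cover and Lemma \ref{le:refine}(iii), we obtain an ascending subpassage $I^1$ and a single vector $e$ parallel to $A$ such that
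\begin{equation}\label{eq:drift}
\inner{e,g}\ge1\qquad\text{for all }g\in\partial f(K(I^1)).
\end{equation}

\emph{Step 2: nested scales.} Suppose that the ascending passage $I^m$ has been constructed. By Lemma \ref{le:long}, it has a blow-up $(\psi^m,w^m,K_s^m)$. By Lemmas \ref{le:key} and \ref{le:refine}(ii), it has a faster ascending subpassage $I^{m+1}$ whose trace misses $Z(\psi^m)$. Continue up to $I^N$, with $N$ from Lemma \ref{le:scales}. The traces are nested, so
\begin{equation}\label{eq:miss}
K(I^m)\cap Z(\psi^l)=\emptyset\qquad(l<m).
\end{equation}
The left endpoints $a_j^N$ of $I^N$ belong to the intervals of every $I^m$. We may assume that their rescaled times in $I^m$ converge to some $s_m\in[0,1]$. The limit of \eqref{eq:psi} with $y_j=y(a_j^N)$ and the durations of $I^m$ is the translate
\[
\tilde\psi^m=\psi^m(w^m(s_m)+\cdot)-\psi^m(w^m(s_m)).
\]
By Lemma \ref{le:scales}, there are $l<m$ such that $\tilde\psi^l=\tilde\psi^m$ is positively homogeneous. In particular, $Z(\psi^l)=Z(\psi^m)$.

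\emph{Step 3: a contradiction.} Let $s\ne s_m$ and $v=w^m(s)-w^m(s_m)$. By \eqref{eq:B2} and \eqref{eq:drift}, $\inner{e,v}\neq0$. By \eqref{eq:B1} and homogeneity, $\inner{v,u}=\tilde\psi^m(v)$ for all $u\in K_s^m$. Therefore $K_s^m$ lies in a proper affine subspace of $A$, and it cannot contain the trace of an ascending subpassage.

Let $J$ be the subpassage of $I^m$ with rescaled times $[0,s_m/2]$ if $s_m>0$, and $[1/2,1]$ if $s_m=0$. We have just shown that $J$ has no faster ascending subpassage. Since $J$ shares an endpoint with the ascending passage $I^m$, its final value of $f$ is at least its initial value. By homogeneity, the function in its blow-up is again a translate of $\tilde\psi^m$. Lemma \ref{le:key} gives $K(J)\subset Z(\psi^m)=Z(\psi^l)$, contrary to \eqref{eq:miss}.

Hence there is no ascending passage, and $x(t)$ converges to some $\bar x$.

\emph{Step 4: stationarity.} We conclude by averaging, as in \cite{ABB,DT}. By \eqref{eq:pert}, $y(t)/t$ has a limit point $v\in-\partial f(\bar x)$. By \eqref{eq:gap}, $\gap(y(t)/t,x(t))\le\nu/t$. So $\gap(v,\bar x)=0$, which means that $v\in N_\cX(\bar x)$.
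\end{proof}

\section{Iterative algorithms}

\subsection{Stochastic mirror descent and the Hessian barrier method}

Consider the scheme
\begin{equation}\label{eq:MD}
y_{k+1}=y_k-\eta_k(d_k+\xi_k),\qquad x_k=Q(y_k).
\end{equation}
If $\phi$ is Legendre on the affine hull of $\cX$, this is the usual mirror descent step: $x_{k+1}$ minimizes $\eta_k\inner{d_k+\xi_k,x}$ plus the Bregman distance from $x_k$. For other kernels it is dual averaging.

\begin{assumption}\label{ass:alg}
The stepsizes $\eta_k>0$ are deterministic with $\sum_k\eta_k=\infty$, and $\dist((x_k,d_k),\gph\partial f)\to0$. In addition, one of the following holds:
\begin{enumerate}
\item[(a)] $\eta_k=o(1/\log k)$, and $\{\xi_k\}$ is a uniformly bounded martingale difference sequence;
\item[(b)] $\sum_k\eta_k^2<\infty$, and $\{\xi_k\}$ is a martingale difference sequence with $\sup_k\mathbb E\norm{\xi_k}^2<\infty$;
\item[(c)] $\sup_k\eta_k<\infty$, $\xi_k=0$, and $x_{k+1}-x_k\to0$.
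\end{enumerate}
\end{assumption}

Case (c) includes constant stepsizes. For example, suppose that $\nabla f$ is $L$-Lipschitz on $\cX$, $d_k=\nabla f(x_k)$ and $\eta_k\le\mu/L$. Then \eqref{eq:mono} gives $f(x_{k+1})\le f(x_k)-\frac L2\norm{x_{k+1}-x_k}^2$, so (c) holds.

\begin{theorem}\label{thm:alg}
Let $f$ be isolating, let $\phi$ be admissible, and let Assumption \ref{ass:alg} hold. Then, for every $y_0$, the sequence $\{x_k\}$ converges almost surely to a stationary point $\bar x$ of \eqref{prob}. In particular, this holds for $f=f_\varepsilon$ with any locally Lipschitz semialgebraic $f_0$ and any $\varepsilon\ne0$, and then
\[
\dist\big(0,\partial f_0(\bar x)+N_\cX(\bar x)\big)\le|\varepsilon|\max_{x\in\cX}\norm{e^x}.
\]
\end{theorem}

\begin{proof}
Put $\lambda_k=\sum_{i<k}\eta_i$. Let $y(t)$ be piecewise affine with $y(\lambda_k)=y_k$, let $x=Q\circ y$, and let $g=d_k$ on $[\lambda_k,\lambda_{k+1})$.

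In cases (a) and (b), almost surely, the partial sums of $\eta_k\xi_k$ over time windows of bounded length tend to zero uniformly \cite[Propositions 4.2 and 4.4]{Ben}. Cutting $[a,b]$ into unit windows gives the second condition in \eqref{eq:pert}. Also $y_{k+1}-y_k\to0$, so $x_{k+1}-x_k\to0$. In case (c) both conclusions are immediate.

For $t\in[\lambda_k,\lambda_{k+1}]$, two applications of \eqref{eq:mono} give
\[
\mu\norm{x(t)-x_k}^2\le\inner{y(t)-y_k,x(t)-x_k}\le\inner{y_{k+1}-y_k,x_{k+1}-x_k}\to0.
\]
This yields the first condition in \eqref{eq:pert}. Now apply Theorems \ref{thm:main} and \ref{thm:ax}.
\end{proof}

Next let $\cX=\{X\succeq0:\mathcal AX=b\}$ be compact. The Hessian barrier method for the kernel $-\log\det$ is
\[
X_{k+1}=X_k-\eta_kX_kS_kX_k,\qquad S_k=d_k+\xi_k-\mathcal A^*\pi_k,
\]
where $X_0\in\cX$ and the multiplier $\pi_k$ is chosen so that $\mathcal A(X_kS_kX_k)=0$.

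\begin{corollary}
Let $f$ be isolating, and let Assumption \ref{ass:alg} hold with (a). If all $X_k$ are positive definite and $\{S_k\}$ is bounded, then $X_k$ converges almost surely to a stationary point.
\end{corollary}

\begin{proof}
We have $X_{k+1}^{-1}=X_k^{-1}+\eta_kS_k+\eta_k^2(I-\eta_kS_kX_k)^{-1}S_kX_kS_k$. Adding an element of the range of $\mathcal A^*$ to $y$ does not change $Q(y)$. Modulo this range, $y_k=-X_k^{-1}$ satisfies \eqref{eq:MD} with $d_k$ changed by $O(\eta_k)$.
\end{proof}

The slacks $S_k$ are always bounded on the spectraplex, where $\pi_k=\inner{X_k^2,d_k+\xi_k}/\tr X_k^2$. They are also bounded on polytopes in standard form, by \cite{Ste}. In both cases, small enough stepsizes keep the iterates positive definite.

\begin{remark}[Nonlinear equality constraints]
A further constraint $c(x)=0$, with $c$ semialgebraic and $C^1$, can be handled by the classical exact penalty. Suppose that $-\nabla c(x)\pi\notin N_\cX(x)$ whenever $x\in\cX$, $\norm\pi=1$ and $c(x)=\norm{c(x)}\pi$. By compactness, the distance from $-\nabla c(x)\pi$ to $N_\cX(x)$ is then at least some $\delta>0$. Let $\rho\delta$ exceed the norms of all subgradients of $f_\varepsilon$ on $\cX$. Then every stationary point of $f_\varepsilon+\rho\norm c$ is feasible, and hence is a KKT point of the constrained problem. Theorem \ref{thm:alg} applies to this penalized objective.
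\end{remark}

\subsection{Discussion on the unperturbed scheme}

One might hope that a well-chosen kernel makes the perturbation unnecessary. We show that this is false on the spectraplex.

Split $X\in\mathbb S^6$ into $2\times2$ blocks $X_{ij}$, $1\le i,j\le3$, and identify $\R^2$ with $\mathbb C$. For $\zeta\in\mathbb C$, put
\[
[\zeta]=\begin{pmatrix}{\rm Re}\,\zeta&{\rm Im}\,\zeta\\{\rm Im}\,\zeta&-{\rm Re}\,\zeta\end{pmatrix},
\]
a matrix with eigenvalues $\pm|\zeta|$. Define $z_j\in\mathbb C$ by requiring $\inner{[\zeta],X_{jj}}={\rm Re}(\bar\zeta z_j)$ for all $\zeta$. Thus $z_j=v^2$ when $X_{jj}=vv^T$. For $\kappa\in(0,1)$, consider the quadratic function
\begin{equation}\label{eq:F}
F(X)=\tr X_{22}+\tr X_{33}-\tfrac9{10}(\tr X_{12})^2+\kappa\,{\rm Im}(\bar z_1z_2)+\tfrac54{\rm Re}(\bar z_1z_3).
\end{equation}
In blocks of sizes $2$ and $4$, its gradient is
\begin{equation}\label{eq:gradF}
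\nabla F(X)=\begin{pmatrix}[-i\kappa z_2+\frac54z_3]&\gamma B_0\\ \gamma B_0^T&D(z_1)\end{pmatrix},
\end{equation}
where $\gamma=\frac9{10}\tr X_{12}$, $B_0=(-I_2\;\;0)$ and $D(\zeta)=\Diag(I_2+\kappa[i\zeta],\,I_2+\frac54[\zeta])$.

On the circle $\mathcal C=\{\Diag(ee^T,0):e\in\R^2,\ \norm e=1\}$, we have $\inner{\nabla F(X),X}=0$ and $\lambda_{\min}(\nabla F(X))=-\frac14$. So no point of $\mathcal C$ is stationary.

\begin{theorem}\label{thm:neg}
For every sufficiently small $\kappa>0$, the following hold for \eqref{eq:MD}, with $d_k$ the gradient at $x_k$ and any bounded deterministic stepsizes with $\sum_k\eta_k=\infty$.
\begin{enumerate}
\item[(i)] For every admissible kernel on $\Delta_6$, there is a nonempty open set of $y_0$ from which the noiseless iterates for $F$ have no stationary limit point. For martingale difference noise with a given bound on second moments, and any $p<1$, the same holds with probability at least $p$ on a suitable nonempty open set.
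\item[(ii)] For the von Neumann kernel on $\Delta_{12}$, there is a quadratic objective for which the noiseless iterates started at $I/12$ have no stationary limit point.
\end{enumerate}
\end{theorem}

The proof rests on a lemma in which no kernel appears. It uses the logarithmic time scale familiar from fictitious play; see \cite{BHS}.

\begin{lemma}\label{le:trap}
For every sufficiently small $\kappa>0$, there is a nonempty open set $\mathcal V\subset\mathbb S^6$ with the following property. For each $c>0$ there is $t_*\ge1$ such that, if $t_0\ge t_*$, $G_0\in t_0\mathcal V$, $0<\eta_k\le c$, $t_k=t_0+\sum_{i<k}\eta_i\to\infty$, $X_k\in\Delta_6$ and
\[
G_{k+1}=G_k+\eta_k\nabla F(X_k),\qquad\gap(-G_k,X_k)\le c\,t_k^{3/5},
\]
then all limit points of $\{X_k\}$ lie in $\mathcal C$. The set $\mathcal V$ is invariant under adding multiples of $I$.
\end{lemma}

\begin{proof}
\emph{Step 1: rescaling.} Adding a multiple of $I$ to $G$ does not affect the gap. So we normalize $\tr G_{11}=0$, which the iteration preserves. When $r:=-\tr G_{12}/(2t)$ is positive, put
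\[
L=\Diag(I_2,rI_4),\qquad\hat X=L^{-1}XL^{-1},\qquad
\hat G=\frac{LGL}{tr^2}=\begin{pmatrix}A&B\\B^T&D\end{pmatrix}.
\]
Then $\hat G$ lies in the affine space $\mathcal H=\{\tr\hat G_{11}=0,\ \tr\hat G_{12}=-2\}$. We have $\inner{G,X}=tr^2\inner{\hat G,\hat X}$ and $L\nabla F(X)L=r^2\nabla F(\hat X)$.

From now on $\gamma$ and $z_j$ are evaluated at $\hat X$. With $h=\eta_k/t_k$,
\begin{equation}\label{eq:r}
r_{k+1}=r_k\,\frac{1+h\gamma}{1+h}.
\end{equation}
The blocks $A,B,D$ of $\hat G_{k+1}$ are those of $\hat G_k+h\nabla F(\hat X_k)$ divided by $(1+h\gamma)^2/(1+h)$, $1+h\gamma$ and $1+h$, respectively. Up to $O(h^2)$, this is an Euler step for
\begin{equation}\label{eq:ode}
A'=[-i\kappa z_2+\tfrac54z_3]-(2\gamma-1)A,\qquad B'=\gamma(B_0-B),\qquad D'=D(z_1)-D.
\end{equation}

\emph{Step 2: eliminating $\hat X$.} Let $\mathcal U\subset\mathcal H$ be the open set on which $D\succ0$ and $E=A-BD^{-1}B^T$ has distinct eigenvalues. With $W=(B^T\;\;D)$,
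\[
\inner{\hat G,\hat X}=\inner{E,\hat X_{11}}+\tr(D^{-1}W\hat XW^T).
\]
So the unique minimizer over $\{\hat X\succeq0,\ \tr\hat X_{11}=1\}$ is $\Xi(\hat G)=uu^T$, where $u=(e,-D^{-1}B^Te)$ and $e$ is a unit eigenvector for $\lambda_{\min}(E)$. The map $\Xi$ is smooth on $\mathcal U$. The identity also shows that sublevel sets in $\{\hat X\succeq0,\ \tr\hat X_{11}\le1\}$ are bounded, locally uniformly in $\hat G$. The actual constraint on $\hat X$ is $\tr(L^2\hat X)=1$. By compactness,
\begin{equation}\label{eq:br}
\hat X-\Xi(\hat G)\to0\qquad\text{as }r\to0\text{ and }\gap(-G,X)/(tr^2)\to0,
\end{equation}
uniformly for $\hat G$ in compact subsets of $\mathcal U$.

\emph{Step 3: an attracting periodic orbit.} Substitute $\hat X=\Xi(\hat G)$ in \eqref{eq:ode}. The resulting vector field is tangent to the affine subspace
\[
A=\kappa[-ip],\qquad B=B_0,\qquad D=D(q),\qquad(p,q)\in\mathbb C^2.
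\]
The components transverse to this subspace decay at the rates $\gamma$ and $1$. On the subspace, $D\succ0$ if and only if $|q|<\frac45$, and $u=(e,v,0)$ with
\[
e^2=\frac{i(p-\tilde q)}{|p-\tilde q|},\qquad\tilde q=\frac q{1-\kappa^2|q|^2},\qquad v=\frac{e-i\kappa q\bar e}{1-\kappa^2|q|^2}.
\]
The equations become
\[
p'=v^2-(2\gamma-1)p,\qquad q'=e^2-q,\qquad\gamma=\tfrac9{10}{\rm Re}(\bar ev).
\]
They commute with simultaneous rotations of $p$ and $q$, and they are smooth in $\kappa$ up to $\kappa=0$.

At $\kappa=0$, the variables $R=p-q$ and $R'=q-\frac45p$ determine $(p,q)$, and
\[
R''+\tfrac95R'+\tfrac45R=\tfrac15\,iR/|R|.
\]
In terms of $\rho=|R|$ and $\omega=(\arg R)'$, this reads
\[
\rho''+\tfrac95\rho'+(\tfrac45-\omega^2)\rho=0,\qquad\rho\omega'+2\rho'\omega+\tfrac95\rho\omega=\tfrac15.
\]
There is an equilibrium at $\omega=2/\sqrt5$, $\rho=1/(9\omega)$. Its characteristic polynomial is $s^3+\frac{18}5s^2+\frac{161}{25}s+\frac{72}{25}$, which is stable by the Routh--Hurwitz criterion. On the corresponding periodic orbit, $|q|=|1+i\omega|^{-1}=\sqrt5/3<\frac45$ and $\gamma=\frac9{10}$.

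This equilibrium persists and remains exponentially stable for small $\kappa>0$. Hence \eqref{eq:ode} has an exponentially stable periodic orbit in $\mathcal U$ on which $|\gamma-0.9|<0.01$.

\emph{Step 4: trapping.} Take a smooth strict Lyapunov function for this orbit \cite{Wil}, and let $\mathcal N\subset\mathcal U$ be a small compact sublevel set of it. By \eqref{eq:br}, there is $\delta>0$ such that
\[
\hat G_k\in\mathcal N\ \text{ and }\ \max\Big\{h,\ r_k,\ \frac{\gap(-G_k,X_k)}{t_kr_k^2}\Big\}\le\delta
\quad\Longrightarrow\quad\hat G_{k+1}\in\mathcal N\ \text{ and }\ \gamma\in[0.85,0.95].
\]
Let $\mathcal V$ consist of the $G$ for which, at $t=1$, we have $r\in(\delta/2,\delta)$ and $\hat G\in{\rm int}\,\mathcal N$.

While $\gamma\in[0.85,0.95]$, equation \eqref{eq:r} and Bernoulli's inequality show that $r_k$ decreases and that $r_k\ge\frac\delta2(t_k/t_0)^{-0.15}$. Thus $\gap(-G_k,X_k)/(t_kr_k^2)\le4c\delta^{-2}t_k^{-0.1}$. For large $t_*$, the implication above therefore applies at every step, by induction. Since $\sum_k\eta_k/t_{k+1}=\infty$, \eqref{eq:r} also gives $r_k\to0$. By \eqref{eq:br}, all limit points of $X_k=L\hat X_kL$ lie in $\mathcal C$.
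\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:neg}]
Let $\bar\eta=\sup_k\eta_k$ and $\lambda_k=\sum_{i<k}\eta_i$.

(i) Without noise, apply Lemma \ref{le:trap} to $G_k=-y_k$, with $c=\max\{\bar\eta,\nu\}$. With noise, note that $\sum_k\eta_k^2(1+\lambda_{k+1})^{-6/5}\le5\bar\eta$. By Kolmogorov's inequality and summation by parts, there is $c_1$, independent of $y_0$, such that with probability at least $p$,
\[
\Big\|\sum_{i<k}\eta_i\xi_i\Big\|\le c_1(1+\lambda_k)^{3/5}\qquad\text{for all }k.
\]
On this event, apply the lemma to $G_k=-y_k-\sum_{i<k}\eta_i\xi_i$, with $c=\max\{\bar\eta,\nu+2c_1\}$.

(ii) Here $Q(y)=\exp(y)/\tr\exp(y)$ and $y_0=0$. Choose $H\in\mathcal V$ with $\lambda_{\min}(H)=0$; note that $H\ne0$. Let $X'$ and $X''$ be the diagonal $6\times6$ blocks of $X$, and take the objective
\[
\inner{H,X'}\inner{H,X''}+\alpha\tr X''+\beta F(X').
\]
Then
\[
-y_k=\Diag\Big(s_k'H+\beta\sum_{i<k}\eta_i\nabla F(X_i'),\ \ s_k''H+\alpha\lambda_kI\Big),
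\]
where $s_k'$ and $s_k''$ have the nonnegative increments $\eta_k\inner{H,X_k''}$ and $\eta_k\inner{H,X_k'}$. For $\alpha=\beta=0$ we have $s_k'=s_k''\to\infty$. Indeed, otherwise the $X_k$ would be uniformly positive definite, and the increments would not be summable. Given $t_*$, we can therefore fix $\alpha>0$ and $k_1$ such that $s_{k_1}'>t_*$ for all small $\beta$.

For small $\beta$, the first block has an eigenvalue at most $\alpha\lambda_k/2$, so $\tr X_k''\le6e^{-\alpha\lambda_k/2}$. Increase $k_1$, independently of $\beta$, until $\sum_{k\ge k_1}\eta_k\tr X_k''\le1$. Then fix a small $\beta>0$ with $\beta\le\min\{1,1/\lambda_{k_1}\}$.

Put $Y_k=X_k'/\tr X_k'$. This is the image of the first block of $y_k$ under the von Neumann mirror map of $\Delta_6$, and $\norm{Y_k-X_k'}\le\tr X_k''$. For $k\ge k_1$, the first block of $-y_k$ thus differs from
\[
G_k=s_{k_1}'H+\sum_{k_1\le i<k}\beta\eta_i\nabla F(Y_i)
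\]
by at most a constant $c_0$ that depends only on $H$ and $F$. Take $t_*$ at the outset to correspond to $c=\max\{\bar\eta,\log6+2c_0\}$. By Lemma \ref{le:trap}, every limit point of $X_k$ is $\Diag(Y,0)$ with $Y\in\mathcal C$. The first block of the gradient there is $\beta\nabla F(Y)$, so the point is not stationary.
\end{proof}

\section{Conclusion}

For semialgebraic problems over compact convex sets, one explicit and arbitrarily small perturbation makes mirror descent converge to a true stationary point. This holds for nonsmooth objectives, with stochastic subgradients, and for every admissible kernel, even when the spurious rest points form a continuum. Without the perturbation, no admissible kernel has this guarantee on the spectraplex, even for quadratic objectives. Our argument is qualitative and gives no rate. It treats nonlinear equality constraints only by penalization, and the Hessian barrier method only for logarithmic barriers with bounded slacks. Extending it to methods that stay on a nonlinear manifold remains open.

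\end{document}
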